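# Minimax-Optimal Robust Domain Adaptation for Approximate Mixture Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk models are often needed for an unlabeled population that resembles a mixture of several labeled ones. The DORM method of Zhan et al. (2024) fits such a mixture and guards against departures from it by group adversarial learning. Its error bound contains the error of the learned source density ratios at first order, and we show that this term is a real bias of the estimator. We propose **Residual-corrected DORM** (R-DORM), which debiases both the mixing weights and the mixture regression through one function, the density ratio of the target to its best mixture approximation. Learning errors then enter only through pairwise products, and the error of the target density ratio is replaced by the distance from the target to the mixture whenever that is smaller. When the covariate mixture is exact, the mixture coefficient is estimated at the parametric rate without requiring any learner to be consistent. A matching lower bound shows that, with black-box learners, our rate is optimal jointly in the sample sizes, the three learning errors, the misspecification, the size of the uncertainty set and the conditioning of the adversarial problem.

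## 1 Introduction

Biobanks hold many labeled records for a few ancestry groups and few for people of mixed ancestry. A natural model treats such a target as a mixture of the sources and weights the source regressions by posterior membership probabilities (Mansour et al., 2008). The model is rarely exact. Zhan et al. (2024) therefore combined it with maximin regression (Meinshausen and Bühlmann, 2015; Guo, 2024), letting an adversary control a fraction $s$ of the outcome law. Their main result, Theorem 2, bounds the estimation error of the resulting coefficient by a constant multiple of
$$
\mathcal E+\min\{s,\mathcal E/\lambda\},\qquad \mathcal E=n^{-1/2}+\Delta^m\Delta^w+\Delta^r. \tag{1}
$$
Here $n$ is the smallest sample size and $\lambda$ is the smallest eigenvalue of a Gram matrix of regression vectors. The numbers $\Delta^m,\Delta^w,\Delta^r$ are the errors in learning the outcome regressions, the target-to-source density ratios and the source-to-reference density ratios.

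Product errors like $\Delta^m\Delta^w$ are typical of doubly robust estimation (Robins et al., 1994; Chernozhukov et al., 2018). Related bias corrections are used in robust multi-source learning by Wang et al. (2023) and Xiong et al. (2026). The lone term $\Delta^r$ comes from the estimated membership probabilities, and it has a counterpart under label shift. There, maximum likelihood weights are biased by a miscalibrated classifier (Garg et al., 2020), whereas moment matching is not (Lipton et al., 2018; Tian et al., 2023). Moment matching, however, relies on an exact mixture. In DORM the weights are a Kullback–Leibler projection, possibly on the boundary of the simplex, and the mixture may be wrong.

Balakrishnan et al. (2023) introduced a minimax framework for black-box learners. Jin and Syrgkanis (2025) obtained sharp rates in it for linear functionals of a generalized regression. The DORM coefficient is not of that form, because it involves three kinds of nuisance functions and two nested constrained optimizations.

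### 1.1 Our results and contributions

Let $\kappa^2$ be the $\chi^2$-divergence of the target covariate law from its best mixture approximation, and put $\Delta^u=\kappa\wedge\Delta^w$. Define
$$
\varepsilon_{\rm mix}=n^{-1/2}+\Delta^u\Delta^m+\Delta^u\Delta^r,\qquad \varepsilon=\varepsilon_{\rm mix}+\Delta^m\Delta^r .
$$
We show that the minimax rate for the DORM coefficient is
$$
\mathcal R(s)=\varepsilon_{\rm mix}+\Phi(\varepsilon),\qquad \Phi(t)=\min\big\{s,\ \sqrt{st},\ t/\sqrt\lambda\big\}, \tag{2}
$$
with the convention $t/0=\infty$.

First, R-DORM attains (2) for all $s$ at once, without knowing $\kappa$, $\lambda$ or the learning errors (Theorem 1). If all learning errors are $n^{-1/4}$ and $\lambda$ is constant, (1) gives $n^{-1/4}$ and (2) gives $n^{-1/2}$. Only one of the target-to-source ratios has to be learned to accuracy $\Delta^w$.

Second, no estimator improves on (2) (Theorem 2). We prove this for three or more sources. It holds however many unlabeled source observations are available.

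Finally, the original estimator can have error of order $\Delta^r$ even when the mixture is exact and its other learners are perfect (Proposition 2). A sharper analysis of that estimator could therefore not give (2).

## 2 Definition and Identification

There are $L$ sources and a target indexed by $0$. The covariates are $X=(A,W)$, where $A\in\mathbb R^q$ has first entry $1$. Source $l$ supplies $n_l$ labeled pairs $(X,Y)$ and $N_l-n_l$ unlabeled observations. The target supplies $N_0$ unlabeled observations. All observations are independent, and $n=\min\{N_0,n_1,\dots,n_L\}$.

Write $P_l$ for the covariate law and $E_l$ for expectation in domain $l$. For a reference law $P_{\rm ref}$, the nuisance functions are
$$
m_l(x)=E_l(Y\mid X=x),\qquad r_l=dP_l/dP_{\rm ref},\qquad w_l=dP_0/dP_l .
$$

### 2.1 The DORM coefficient

For $\rho$ in the simplex $\Delta_L$, let $E_\rho=\sum_l\rho_lE_l$. The mixing weights are $\bar\rho=\arg\max_{\rho\in\Delta_L}E_0\log(\rho^\top r)$. Set
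$$
\bar P=\sum_l\bar\rho_lP_l,\qquad \bar E=E_{\bar\rho},\qquad h_l=\frac{dP_l}{d\bar P}=\frac{r_l}{\bar\rho^\top r},\qquad m_{\rm mix}=\sum_l\bar\rho_lh_lm_l .
$$
By concavity, $\bar\rho$ is characterized by
$$
(E_0h)^\top(\rho-\bar\rho)\le0\quad\text{for all }\rho\in\Delta_L. \tag{3}
$$

We use the indices $L+1$ and "mix" interchangeably. For $l,k\le L+1$, let
$$
\Sigma=E_0AA^\top,\qquad \mu_l=E_0[m_lA],\qquad \beta_l=\Sigma^{-1}\mu_l,\qquad \Gamma_{lk}=\beta_l^\top\Sigma\beta_k .
$$
The DORM coefficient maximizes the worst-case explained variance over an uncertainty set of size $s\in[0,1]$. Theorem 1 of Zhan et al. (2024), where $s$ is called $s_{\max}$, identifies it as
$$
\beta_{\rm DO}(s)=\sum_{l=1}^{L+1}\gamma_l^*\beta_l,\qquad \gamma^*\in\arg\min_{\gamma\in\mathcal S(s)}\gamma^\top\Gamma\gamma, \tag{4}
$$
where $\mathcal S(s)=\{\gamma\in\Delta_{L+1}:\gamma_{L+1}\ge1-s\}$. We take (4) as the definition and write $\lambda=\lambda_{\min}(\Gamma)$.

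### 2.2 The residual ratio

Define the *residual ratio* and the misspecification by
$$
u=dP_0/d\bar P,\qquad \kappa=\{\bar E(u-1)^2\}^{1/2}.
$$
We have $u=w_lh_l$ for every $l$, and $u=1$ under an exact mixture. The same function $u$ debiases both the score in (3) and the mixture moment.

**Proposition 1.** *For functions $v,f$ of $X$ for which the expectations exist,*
$$
E_0f+E_lv-\bar E[vf]-E_0h_l=-\bar E[(v-u)(f-h_l)], \tag{5}
$$
$$
E_0[fA]+\bar E[v(Y-f)A]-\mu_{\rm mix}=-\bar E[(v-u)(f-m_{\rm mix})A]. \tag{6}
$$

Both right-hand sides vanish at $v=u$, whatever $f$ is. For this reason, errors in the source ratios will matter only in proportion to the error in $u$.

## 3 Estimation procedures of R-DORM

The learners $\hat m_l,\hat r_l,\hat w_l$ are trained on an independent split of the data and treated as fixed. Sample sizes refer to the remaining data. Divide the target sample into halves, with empirical means $\hat E_0'$ and $\hat E_0$. Let $\hat E_l$ be the mean over the labeled sample of source $l$, and let $\hat E_\rho=\sum_l\rho_l\hat E_l$.

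### 3.1 Mixing weights and residual ratio

We start from the plug-in quantities
$$
\tilde\rho\in\arg\max_{\rho\in\Delta_L}\hat E_0'\log(\rho^\top\hat r),\qquad \tilde h=\frac{\hat r}{\tilde\rho^\top\hat r},\qquad \tilde m=\sum_l\tilde\rho_l\tilde h_l\hat m_l .
$$
The candidates for $u$ are $v_0=1$ and $v_l=\hat w_l\tilde h_l$ for $1\le l\le L$. Let $\mathcal U$ be their convex hull.

For $v\in\mathcal U$, identity (5) suggests the corrected score
$$
\hat S_l(\rho,v)=\hat E_0\tilde h_l+\hat E_lv-\hat E_\rho[v\tilde h_l].
$$
Let $\hat\rho(v)\in\Delta_L$ solve the sample version of (3),
$$
\hat S(\hat\rho(v),v)^\top\{\rho-\hat\rho(v)\}\le0\quad\text{for all }\rho\in\Delta_L. \tag{7}
$$
A solution exists by Brouwer's theorem, applied to the map sending $\rho$ to the projection of $\rho+\hat S(\rho,v)$ on $\Delta_L$. With high probability the affine map $-\hat S(\cdot,v)$ is strongly monotone; see (13). The solution is then unique, and projected iteration with a small step finds it.

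We solve (7) twice and select the residual ratio in between:
$$
\check\rho=\hat\rho(1),\qquad \hat u\in\arg\min_{v\in\mathcal U}\{\hat E_{\check\rho}v^2-2\hat E_0v\},\qquad \hat\rho=\hat\rho(\hat u). \tag{8}
$$
The first step is moment matching in the spirit of Lipton et al. (2018). The second uses the least-squares criterion of Kanamori et al. (2009). It is run with $\check\rho$ because the error of $\tilde\rho$ can be much larger than $\kappa$.

### 3.2 Debiased construction

Guided by (6), set
$$
\hat\mu_{\rm mix}=\hat E_0[\tilde mA]+\hat E_{\hat\rho}[\hat u\,(Y-\tilde m)A],\qquad
\hat\mu_l=\hat E_0[\hat m_lA]+\hat E_l\big[(\hat u/\tilde h_l)(Y-\hat m_l)A\big]. \tag{9}
$$
In $\hat\mu_{\rm mix}$, every source is centered at the pooled regression $\tilde m$. The original estimator centers source $l$ at $\hat m_l$, so its correction cannot detect an error in the membership probabilities.

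Finally, put $\hat\Sigma=\hat E_0AA^\top$ and $\hat\beta_l=\hat\Sigma^{-1}\hat\mu_l$. The estimator $\hat\beta_{\rm DO}(s)$ is obtained by substituting these in (4). It is set to zero if $\hat\Sigma$ is singular.

## 4 Theoretical Justification

Write $|\cdot|$ for the Euclidean or Frobenius norm, $\|f\|=(E_0|f|^2)^{1/2}$, and $V=1+\max_{l\le L}|m_lA|$.

**Assumption 1.** The eigenvalues of $\Sigma$ and $\Omega=E_0hh^\top$ lie in $[C_1^{-1},C_1]$. Also $E_0|A|^4\le C_1$ and $E_l[Y^2|A|^2]\le C_1$ for $1\le l\le L$.

**Assumption 2 (Overlap).** The functions $r_l,w_l,\hat r_l,\hat w_l$ take values in $[C_w^{-1},C_w]$.

**Assumption 3.** For numbers $\Delta^m\le C_1$ and $\Delta^r\le\Delta^w$,
$$
\max_l\|(\hat m_l-m_l)A\|\le\Delta^m,\qquad \max_l\|(\hat r_l-r_l)V\|\le\Delta^r,\qquad \min_l\|\hat w_l-w_l\|\le\Delta^w .
$$

These conditions follow those of Zhan et al. (2024). We make explicit the moment of $YA$ that gives the augmentation terms finite variance. The bounds on $\hat r_l,\hat w_l$ can be enforced by clipping, and $\Delta^r\le\Delta^w$ by enlarging $\Delta^w$. The weight $V$ is discussed in Remark 1.

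Every entry of $\Omega$ is at least $C_w^{-4}$, so $L\le C_1C_w^4$, both here and in the original paper. Likewise $q\le C_1E_0|A|^2\le C_1^{3/2}$. Powers of $L$ and $q$ are therefore constants.

We write $\lesssim$ for inequality up to a constant depending on $(C_1,C_w)$. We write $Z\lesssim_{\sf P}a$ if, for each $\alpha>0$, we have $\Pr(Z>C_\alpha a)\le\alpha$ for $n\ge n_\alpha$, where $C_\alpha,n_\alpha$ depend only on $(\alpha,C_1,C_w)$. The constant $c_0>0$ below depends only on $(C_1,C_w)$. All proofs are in the Appendix.

### 4.1 Convergence rate

**Lemma 1.** *Under Assumptions 1–3 with $\Delta^r\le c_0$,*
$$
\|\hat u-u\|\lesssim_{\sf P}n^{-1/2}+\Delta^u,\qquad |\hat\rho-\bar\rho|\lesssim_{\sf P}n^{-1/2}+\Delta^u\Delta^r .
$$

Thus $\hat u$ does as well, in rate, as the better of trusting the mixture and learning the ratio. The weights $\bar\rho$ may lie anywhere in the simplex.

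**Lemma 2.** *Under the same conditions,*
$$
|\hat\beta_{\rm mix}-\beta_{\rm mix}|\lesssim_{\sf P}\varepsilon_{\rm mix},\qquad \max_{l\le L}|\hat\beta_l-\beta_l|\lesssim_{\sf P}n^{-1/2}+\Delta^m(\Delta^u+\Delta^r).
$$

When $\kappa\lesssim n^{-1/2}$, the first bound is $n^{-1/2}$ even if none of the learning errors tends to zero.

**Theorem 1.** *Under Assumptions 1–3 with $\Delta^r\le c_0$,*
$$
\sup_{s\in[0,1]}\frac{|\hat\beta_{\rm DO}(s)-\beta_{\rm DO}(s)|}{\mathcal R(s)}\lesssim_{\sf P}1 .
$$

Because the bound is uniform, it applies to any data-driven choice of $s$. Since $\varepsilon\lesssim\mathcal E$ and $\lambda\lesssim1$, it is never of larger order than (1). It also gives consistency for fixed $s$ when $\Gamma$ is singular, as it always is for $q\le L$. The function $\Phi$ comes from a classical perturbation argument (Daniel, 1973; Attouch and Wets, 1993). The new part of the upper bound lies in Lemmas 1 and 2.

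**Remark 1.** If $m_lA$ is bounded, as with genotypes and a binary outcome, the weight $V$ only changes constants. In general, suppose that just the unweighted bound $\max_l\|\hat r_l-r_l\|\le\Delta^r$ of the original paper is available. Then Theorem 1 holds with $\Delta^u\Delta^r$ replaced by $\Delta^r$, which is still no worse than (1). Learning rates that hold in probability are handled by conditioning on the training split.

### 4.2 Optimality

Following Balakrishnan et al. (2023), we fix the learners and let the distributions vary. Regard $\kappa$ and $\lambda$ now as given numbers. Let $\mathcal P$ be the class of source and target laws satisfying Assumptions 1–3, with misspecification at most $\kappa$ and $\lambda_{\min}(\Gamma)\ge\lambda$. The reference law is the equally weighted pool of the sources.

**Theorem 2.** *Let $L\ge3$ and $q\ge L+1$. There are $c,C,\lambda_0>0$, depending only on $(L,q)$, with the following property. Let $C_1,C_w\ge C$, $\lambda\in[0,\lambda_0]$ and $s,\kappa,\Delta^m,\Delta^r,\Delta^w\in[0,1]$. Suppose that*
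$$
\Delta^m\ge(\min_ln_l)^{-1/2},\qquad \Delta^w\ge\Delta^r\vee N_0^{-1/2}.
$$
*Then there are learners such that every estimator $\tilde\beta$, based on these learners and all the data, satisfies*
$$
\sup_{\mathcal P}\ \Pr\{|\tilde\beta-\beta_{\rm DO}(s)|\ge c\,\mathcal R(s)\}\ge1/4 .
$$

The conditions involving the sample sizes exclude learners that beat the parametric rate. The condition $q\ge L+1$ is necessary for $\lambda>0$ to be possible.

**Proposition 2.** *Let $L,q,C_1,C_w,\lambda_0$ be as in Theorem 2, and let $\Delta^r\le c_0$. There is a configuration satisfying Assumptions 1–3 with $\kappa=0$, $\lambda_{\min}(\Gamma)\ge\lambda_0$, $\hat m_l=m_l$ and $\hat w_l=w_l$, for which the estimator of Zhan et al. (2024) obeys*
$$
\inf_{s\in[0,1]}|\hat\beta^{\rm orig}_{\rm DO}(s)-\beta_{\rm DO}(s)|\ge c\Delta^r-O_{\sf P}(n^{-1/2}).
$$
*On the same configuration, R-DORM has error $O_{\sf P}(n^{-1/2})$ uniformly in $s$.*

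## 5 Discussion

The rate (2) quantifies what an approximate mixture structure is worth. The mixture acts as one more learner of the target density ratio, with error $\kappa$, and choosing between it and the fitted learners costs only a constant factor.

Several questions remain. We have not tracked the dependence on the overlap constant or on $\lambda_{\min}(\Omega)$, and growing $L$ or $q$ would need different assumptions. The lower bound is not proved for $L=2$. It also concerns learners known only through their errors. Smoothness (Robins et al., 2009) or access to the learner's hypothesis class (Gu, 2026) permits faster rates in related problems and may do so here. We have not studied the finite-sample performance of R-DORM numerically.

## Appendix A: Proofs of the upper bounds

**Proof of Proposition 1.** Substitute $E_0f=\bar E[uf]$, $E_lv=\bar E[h_lv]$ and $\bar E[vYA]=\bar E[vm_{\rm mix}A]$, together with $E_0h_l=\bar E[uh_l]$ and $\mu_{\rm mix}=\bar E[um_{\rm mix}A]$. Both left-hand sides then factor as stated. ∎

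### A.1 Preliminaries

Assumption 2 gives
$$
h_l,\tilde h_l\in[C_w^{-2},C_w^2],\qquad u=\Big(\sum_l\bar\rho_l/w_l\Big)^{-1}\in[C_w^{-1},C_w],\qquad v\in[C_w^{-3},C_w^3]\ \text{ for }v\in\mathcal U .
$$
The $L^2$ norms under $P_0,\dots,P_L,\bar P$ are equivalent, and $\kappa\lesssim1$. By Jensen's inequality, $\|V\|\lesssim1$. Hence $|\beta_l|$, $\|\hat m_lA\|$ and $\|\tilde mA\|$ are bounded as well.

Put $h^\circ=\hat r/\bar\rho^\top\hat r$. Let $(f_i)$ be an $L^2(\bar P)$-orthonormal basis of the span of $\mathcal U$, modulo null functions. Consider the following sample means, with $0\le j\le L$ and $1\le k,l\le L$:

- under $\hat E_0'$: those of $h^\circ$ and $h^\circ h^{\circ\top}$;
- under $\hat E_0$: those of $\tilde h$, $f_i$, $AA^\top$, $\tilde mA$ and $\hat m_lA$;
- under $\hat E_l$: those of $v_j$, $v_j\tilde h_k$, $v_jf_i$, $v_j(Y-\tilde m)A$ and $v_j(Y-\hat m_l)A/\tilde h_l$.

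Their number is bounded, and each function has bounded second moment. The functions in the last two groups are fixed given the first half of the target sample.

Fix $\alpha>0$. By Chebyshev's inequality, with probability at least $1-\alpha$ every listed mean is within $\tau=C_\alpha n^{-1/2}$ of its population value. By convexity, the same holds with any $v\in\mathcal U$ in place of $v_j$, including a data-dependent one. We work on this event and take $n$ large enough that $\tau\le c_0$. The constants below do not depend on $\alpha$.

### A.2 Proof of Lemma 1

*Step 1: the plug-in quantities.* The map $(\rho,r)\mapsto r/\rho^\top r$ is Lipschitz on $\Delta_L\times[C_w^{-1},C_w]^L$. Hence $\|h^\circ-h\|\lesssim\Delta^r$, and
$$
|\hat E_0'h^\circ-E_0h|+|\hat E_0'h^\circ h^{\circ\top}-\Omega|\lesssim\Delta^r+\tau .
$$
Let $\ell(\rho)=\hat E_0'\log(\rho^\top\hat r)$. Then $\nabla\ell(\bar\rho)=\hat E_0'h^\circ$. If $c_0$ is small, there is a constant $c>0$ such that, throughout the simplex,
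$$
-\nabla^2\ell(\rho)=\hat E_0'\frac{\hat r\hat r^\top}{(\rho^\top\hat r)^2}\succeq C_w^{-4}\hat E_0'h^\circ h^{\circ\top}\succeq 2cI .
$$
With $\delta=\tilde\rho-\bar\rho$, Taylor's formula and (3) give
$$
0\le\ell(\tilde\rho)-\ell(\bar\rho)\le(\hat E_0'h^\circ-E_0h)^\top\delta-c|\delta|^2. \tag{10}
$$
So $|\tilde\rho-\bar\rho|\lesssim\Delta^r+\tau$. Now write
$$
\tilde m-m_{\rm mix}=\sum_l\tilde\rho_l\tilde h_l(\hat m_l-m_l)+\sum_l(\tilde\rho_l\tilde h_l-\bar\rho_lh_l)m_l .
$$
The Lipschitz property and $\|V\|\lesssim1$ yield
$$
\|(\tilde h-h)V\|\lesssim\Delta^r+\tau,\qquad \|(\tilde m-m_{\rm mix})A\|\lesssim\Delta^m+\Delta^r+\tau. \tag{11}
$$
Since $u=w_lh_l$ for every $l$, some $v_l$ satisfies $\|v_l-u\|\lesssim\Delta^w+\tau$. Also $\|v_0-u\|\lesssim\kappa$. Therefore
$$
\min_{v\in\mathcal U}\|v-u\|\lesssim\Delta^u+\tau. \tag{12}
$$

*Step 2: the corrected weights.* Fix $v\in\mathcal U$ and let $H_{lk}=\hat E_k[v\tilde h_l]$. Since $E_k[v\tilde h_l]=\bar E[v\tilde h_lh_k]$, (11) gives $|H-\bar E[vhh^\top]|\lesssim\Delta^r+\tau$. Since $v\ge C_w^{-4}u$, we have $\bar E[vhh^\top]\succeq C_w^{-4}\Omega$. For small $c_0$ it follows that
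$$
x^\top Hx\gtrsim|x|^2\quad\text{for all }x\in\mathbb R^L. \tag{13}
$$
Now let $\delta=\hat\rho(v)-\bar\rho$, so that $\hat S(\hat\rho(v),v)=\hat S(\bar\rho,v)-H\delta$. Taking $\rho=\bar\rho$ in (7) and then using (3),
$$
\delta^\top H\delta\le\hat S(\bar\rho,v)^\top\delta\le\{\hat S(\bar\rho,v)-E_0h\}^\top\delta .
$$
By (5), (11) and the Cauchy–Schwarz inequality, the vector in braces has norm $\lesssim\tau+\|v-u\|(\Delta^r+\tau)$. Thus
$$
|\hat\rho(v)-\bar\rho|\lesssim\tau+\Delta^r\|v-u\|\quad\text{for all }v\in\mathcal U. \tag{14}
$$
In particular $|\check\rho-\bar\rho|\lesssim\tau+\kappa\Delta^r\lesssim\tau+\Delta^u$, because $\kappa\Delta^r\lesssim\kappa$ and $\kappa\Delta^r\lesssim\Delta^w$.

*Step 3: the residual ratio.* Let $u^*$ be the $L^2(\bar P)$-projection of $u$ on $\mathcal U$, and put $f=\hat u-u^*$. The first-order conditions for $u^*$ and $\hat u$ give
$$
\bar E[(u^*-u)f]\ge0,\qquad \hat E_{\check\rho}[\hat uf]-\hat E_0f\le0 .
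$$
Consequently,
$$
\bar Ef^2\le\bar E[\hat uf]-E_0f\le(\bar E-E_{\check\rho})[\hat uf]+(E_{\check\rho}-\hat E_{\check\rho})[\hat uf]+(\hat E_0-E_0)f .
$$
The first term on the right is $\lesssim|\check\rho-\bar\rho|\,\|f\|$. Expanding $f$ in the basis $(f_i)$ shows that the other two are $\lesssim\tau\|f\|$. Hence $\|f\|\lesssim\tau+\Delta^u$, and (12) gives $\|\hat u-u\|\lesssim\tau+\Delta^u$. Taking $v=\hat u$ in (14) completes the proof. ∎

### A.3 Proof of Lemma 2

In $\hat\mu_{\rm mix}$, replacing sample means by expectations costs $O(\tau)$. Replacing $\hat\rho$ by $\bar\rho$ then costs $O(|\hat\rho-\bar\rho|)$. By (6), (11) and Lemma 1,
$$
|\hat\mu_{\rm mix}-\mu_{\rm mix}|\lesssim\tau+|\hat\rho-\bar\rho|+\|\hat u-u\|\,\|(\tilde m-m_{\rm mix})A\|\lesssim\tau+\Delta^u(\Delta^m+\Delta^r). \tag{15}
$$
For $l\le L$, we have $\|\hat u/\tilde h_l-w_l\|\lesssim\Delta^u+\Delta^r+\tau$ and
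$$
\hat\mu_l-\mu_l=-E_l[(\hat u/\tilde h_l-w_l)(\hat m_l-m_l)A]+O(\tau).
$$
So $|\hat\mu_l-\mu_l|\lesssim\tau+\Delta^m(\Delta^u+\Delta^r)$.

Finally $|\hat\Sigma-\Sigma|\le\tau\le c_0$, so $\hat\Sigma^{-1}$ exists and is bounded. The lemma follows from
$$
\hat\beta_l-\beta_l=\hat\Sigma^{-1}\{\hat\mu_l-\mu_l-(\hat\Sigma-\Sigma)\beta_l\}.\qquad ∎
$$

To verify Remark 1, note that the weight $V$ in Assumption 3 matters only for (15). Without it, use the boundedness of $\hat u-u$ to get
$$
|\bar E[(\hat u-u)(\tilde\rho_l\tilde h_l-\bar\rho_lh_l)m_lA]|\lesssim\|\tilde\rho_l\tilde h_l-\bar\rho_lh_l\|\,\|m_lA\|\lesssim\Delta^r+\tau .
$$

### A.4 Proof of Theorem 1

The function $\Phi$ is nondecreasing and satisfies $\Phi(Ct)\le C\Phi(t)$ for $C\ge1$. The theorem therefore follows from Lemma 2 and the next deterministic bound.

**Lemma 3.** *Suppose that the eigenvalues of $\Sigma$ lie in $[C_1^{-1},C_1]$, that $|\beta_l|\lesssim1$ and that $\hat\Sigma\succeq0$. Suppose also that*
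$$
|\hat\beta_{L+1}-\beta_{L+1}|\le t_0,\qquad |\hat\Sigma-\Sigma|+\max_{l\le L+1}|\hat\beta_l-\beta_l|\le t\lesssim1 .
$$
*Then for every $s$, the two coefficients given by (4) differ by $\lesssim t_0+\Phi(t)$.*

*Proof.* Let $B,\hat B$ have columns $\beta_l,\hat\beta_l$, and let $\gamma^*,\hat\gamma$ be the minimizers in (4). Put $\delta=\hat\gamma-\gamma^*$ and $z^2=\delta^\top\Gamma\delta$. Optimality gives $\gamma^{*\top}\Gamma\delta\ge0$ and $\hat\gamma^\top\hat\Gamma\delta\le0$. Hence
$$
z^2\le\hat\gamma^\top(\Gamma-\hat\Gamma)\delta\lesssim t|\delta|_1 .
$$
We also have $z\lesssim|\delta|_1\le2s$ and $|\delta|_1\le\sqrt{L+1}\,z/\sqrt\lambda$. Together these give $z\lesssim\Phi(t)$.

The first $L$ entries of $\hat\gamma$ sum to at most $s$, so
$$
|\hat B\hat\gamma-B\gamma^*|\le|(\hat B-B)\hat\gamma|+|B\delta|\lesssim t_0+st+z .
$$
Since $s$, $t$ and $\lambda$ are bounded, $st\lesssim\Phi(t)$. ∎

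## Appendix B: Proofs of the lower bounds

Constants in this appendix depend only on $(L,q)$. Let $e_j$ be the coordinate vectors of $\mathbb R^q$.

### B.1 Moving one coefficient

**Lemma 4.** *Let $\Sigma=I$, $0<d\le1$ and $0\le\theta\le d\wedge\frac12$. Suppose that*
$$
\beta_{\rm mix}=(1+\theta_0)e_1,\qquad \beta_1=(1-\theta_1)e_1+de_2,\qquad \beta_l=x_le_1+y_le_{l+1}\quad(2\le l\le L),
$$
*where $x_l\in[\frac32,3]$, $y_l\in[\frac12,2]$, and $(\theta_0,\theta_1)$ is $(\theta,0)$ or $(0,\theta)$. Then:*

1. *$\lambda_{\min}(\Gamma)\ge\lambda_0d^2$ for a constant $\lambda_0\in(0,1]$.*
2. *If $\theta=0$, then $\beta_{\rm DO}(s)=e_1$. In general, $|\beta_{\rm DO}(s)-e_1|\ge\min\{sd,\theta/(2d)\}$.*
3. *If $\theta_0=\theta$, then $|\beta_{\rm DO}(s)-e_1|\ge\theta/\sqrt2$.*

*Proof.* Take the first $L+1$ rows of the matrix with columns $\beta_l$, and divide the second row by $d$. The result has entries in $[0,3]$, and its determinant has absolute value $(1+\theta_0)\prod_ly_l\ge2^{-L}$. Its least singular value is therefore bounded below, which proves 1.

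All coordinates of the $\beta_l$ are nonnegative. Transferring weight from an index $2\le l\le L$ to $L+1$ preserves feasibility, lowers the first coordinate and raises none. So only the indices $1$ and $L+1$ carry weight. Minimizing over the weight $\gamma\in[0,s]$ of index $1$ gives
$$
\beta_{\rm DO}(s)=(1+\theta_0-\gamma\theta)e_1+\gamma de_2,\qquad \gamma=s\wedge\frac{(1+\theta_0)\theta}{\theta^2+d^2}.
$$
Since $\theta\le d$, the second coordinate gives 2. If $\theta_0=\theta$, the squared distance to $e_1$ is $(1-\gamma)^2\theta^2+\gamma^2d^2\ge\theta^2/2$, which gives 3. ∎

### B.2 A baseline configuration

Let $\nu$ be the law of $X=(A,J,\sigma,U)$ with independent components. The variables $A_2,\dots,A_q,\sigma$ are uniform signs, $J$ is uniform on $\{1,\dots,L\}$, and $U$ is uniform on $[0,1]$. Write $p_l=dP_l/d\nu$. Define
$$
g_l=\frac{1+L\mathbf 1\{J=l\}}2,\qquad \phi_l=\frac{2(L\mathbf 1\{J=l\}-1)}{L-1},\qquad \psi=(0,1,-1,0,\dots,0)\in\mathbb R^L .
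$$
The $g_l$ are linearly independent densities, and
$$
\frac1L\sum_lg_l=1,\qquad E_\nu\phi_l=0,\qquad E_\nu[g_k\phi_l]=\frac{L\mathbf 1\{k=l\}-1}{L-1}. \tag{16}
$$

For $d\in(0,1]$, put $b_1=e_1+de_2$ and $b_l=2e_1+e_{l+1}$ for $2\le l\le L$. Let $z_l=(1+\psi_l)e_1-b_l$. The baseline is
$$
p_0=1,\qquad p_l=g_l,\qquad m_l^0=A^\top(b_l+\phi_lz_l)+\psi_l\sigma .
$$
By (16),
$$
E_\nu[m_l^0A]=b_l,\qquad E_\nu[g_lm_l^0A]=(1+\psi_l)e_1,\qquad E_\nu[\sigma m_l^0A]=\psi_le_1. \tag{17}
$$
Thus $\bar\rho$ is uniform, $\Sigma=I$, $\beta_l=b_l$ and $\beta_{\rm mix}=\beta_{\rm DO}(s)=e_1$.

In all configurations, $Y$ takes the values $y=\pm K$ with conditional probabilities $(1+ym_l/K^2)/2$. The constant $K$ is at least twice the supremum of every $|m_l|$ used below.

### B.3 Proof of Theorem 2

We use Le Cam's method with random sign perturbations, as in Robins et al. (2009) and Jin and Syrgkanis (2025). The learners are the baseline functions $\hat m_l=m_l^0$, $\hat r_l=g_l$ and $\hat w_l=1/g_l$.

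*Step 1: five alternatives.* Let $T=N_0+\sum_{l\ge1}N_l$, and cut $[0,1]$ into $T^2$ equal cells. Given signs $\omega_j$, let $\xi(U)$ equal $\omega_j$ on the left half of cell $j$ and $-\omega_j$ on the right half. For every $\omega$, under $\nu$ the variable $\xi$ is a uniform sign independent of $(A,J,\sigma)$.

Let $k$ be a source with the fewest labels. For a small constant $c_*$, set
$$
(a_u,a_r,a_m)=c_*(\Delta^u,\Delta^r,\Delta^m),\qquad a=c_*n_k^{-1/2},\qquad a'=c_*N_0^{-1/2}.
$$
Each alternative changes only the functions listed in its row.

| | Change from the baseline | Effect | $\theta$ |
|---|---|---|---|
| (a) | $p_0=1+a_u\xi$ and $m_l=m_l^0+a_m\xi\phi_l$ for all $l$ | $\beta_{\rm mix}=(1+\theta)e_1$ | $a_ua_m$ |
| (b) | $p_0=1+a_u\xi$ and $p_l=g_l+a_r\psi_l\sigma\xi$ for all $l\ge1$ | $\beta_{\rm mix}=(1+\theta)e_1$ | $2a_ua_r/L$ |
| (c) | $p_1=g_1+a_r\xi$, $p_2=g_2-a_r\xi$ and $m_1=m_1^0+a_m\xi/p_1$ | $\beta_1=b_1-\theta e_1$ | $a_ma_rE_\nu[(g_1^2-a_r^2)^{-1}]$ |
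| (d) | $m_k=m_k^0+a\phi_k$ | $\beta_{\rm mix}=(1+\theta)e_1$ | $a/L$ |
| (e) | $p_0=\sum_l(L^{-1}+a'\psi_l)g_l$ | $\beta_{\rm mix}=(1+\theta)e_1$ | $2a'$ |

We now verify the effects. In every row, $\Sigma=I$ and $L^{-1}\sum_{l\ge1}p_l=1$, so $P_{\rm ref}=\nu$.

In (a)–(d), $E_\nu[p_0p_l]=1$ for all $l\ge1$. By (3), $\bar\rho$ remains uniform. Hence $u=p_0$ and
$$
\beta_l=E_\nu[p_0m_lA],\qquad \beta_{\rm mix}=L^{-1}\sum_lE_\nu[p_0p_lm_lA].
$$
Rows (a), (b) and (d) follow from (16), (17), $E_\nu\xi=0$ and $\xi^2=1$. In these rows $\beta_l=b_l$ for every $l\le L$.

In row (c), each product $p_lm_l$ changes by $\xi$ times a function of $(A,J,\sigma)$. So $\beta_{\rm mix}=e_1$, and also $\beta_l=b_l$ for $2\le l\le L$. The shift of $\beta_1$ follows from
$$
\frac12\Big(\frac1{g_1+a_r}-\frac1{g_1-a_r}\Big)=-\frac{a_r}{g_1^2-a_r^2}.
$$

In row (e), the mixture is exact with $\bar\rho_l=L^{-1}+a'\psi_l$. By (16) and (17),
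$$
\beta_{\rm mix}=\sum_l\bar\rho_l(1+\psi_l)e_1=(1+2a')e_1,\qquad \beta_l=b_l+\frac{a'L}{L-1}\psi_lz_l .
$$
Here $\psi_1=0$, and $z_l$ lies in the span of $e_1$ and $e_{l+1}$ for $l\ge2$. For small $c_*$, every row therefore has the form in Lemma 4, with $\theta\le1/2$ depending on neither $\omega$ nor $d$.

*Step 2: membership and separation.* Discard the rows with $\theta=0$. For any other row, choose
$$
d=\min\Big\{1,\ \max\big(\sqrt{\theta/s},\sqrt{\lambda/\lambda_0}\big)\Big\}.
$$
Then $d\ge\theta$ and $\lambda_0d^2\ge\lambda$. Lemma 4 gives $\lambda_{\min}(\Gamma)\ge\lambda$ at both the baseline and the alternative.

All densities differ from the baseline by $O(c_*)$ uniformly, and $E_\nu gg^\top$ is positive definite. So Assumptions 1 and 2 hold for small $c_*$ and large $C$.

The uniform changes in $m_l$, $r_l$ and $w_l$ are $O(a_m+a)$, $O(a_r)$ and $O(a_u+a_r+a')$, and $V$ is bounded. The conditions on $\Delta^m$ and $\Delta^w$ thus give Assumption 3 for small $c_*$. The misspecification is $a_u\le\kappa$ in (a) and (b), and zero otherwise. All these configurations belong to $\mathcal P$.

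Let $D$ be the distance between the values of $\beta_{\rm DO}(s)$ at the baseline and at the alternative. Our choice of $d$ gives
$$
sd\ge s\wedge\sqrt{s\theta},\qquad \theta/d\ge\sqrt{s\theta}\wedge\theta\sqrt{\lambda_0/\lambda}.
$$
By Lemma 4,
$$
D\gtrsim\Phi(\theta)\ \text{ in every row},\qquad D\gtrsim\theta\ \text{ in every row except (c)}. \tag{18}
$$

*Step 3: indistinguishability.* In (a)–(c), the density of each observation, labeled or not, equals its baseline density plus $\xi(U)$ times a function free of $\omega$. In (c) this holds because $p_1m_1=p_1m_1^0+a_m\xi$.

Average the joint density over independent uniform signs $\omega_j$. On the event that the $T$ observations fall in distinct cells, the average equals the baseline joint density. This event has baseline probability at least $1-\binom T2/T^2\ge1/2$. So the total variation distance between the baseline and the averaged alternative is at most $1/2$.

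In (d), the densities of $n_k$ observations change by a factor $1+O(a)$. In (e), the densities of $N_0$ observations change by a factor $1+O(a')$. Bounding each Kullback–Leibler divergence by the $\chi^2$-divergence gives a total of $O(c_*^2)$. For small $c_*$, Pinsker's inequality again bounds the total variation distance by $1/2$.

In each row, the alternative value of $\beta_{\rm DO}(s)$ does not depend on $\omega$. Consider the test that picks whichever of the two values is nearer to $\tilde\beta$. Its two error probabilities sum to at least $1/2$. Hence $|\tilde\beta-\beta_{\rm DO}(s)|\ge D/2$ with probability at least $1/4$ at some member of $\mathcal P$.

*Step 4: conclusion.* The largest $\theta$ among (a), (b), (d) and (e) is $\gtrsim\varepsilon_{\rm mix}$. The largest among all five rows is $\gtrsim\varepsilon$. By (18), some row has
$$
D\gtrsim\max\{\varepsilon_{\rm mix},\Phi(\varepsilon)\}\ge\mathcal R(s)/2 .
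$$
Taking the learners of that row proves the theorem. ∎

### B.4 Proof of Proposition 2

The original estimator maximizes the plug-in log-likelihood, with a quadratic penalty of size $O(N_0^{-1/2})$, to obtain weights $\rho^\dagger$. It sets $\hat\eta_l=\rho_l^\dagger\hat r_l/\rho^{\dagger\top}\hat r$ and substitutes in (4) the coefficients obtained from the moments
$$
\hat E_0[\hat m_lA]+\hat E_l[\hat w_l(Y-\hat m_l)A],\qquad
\sum_l\big\{\hat E_0[\hat\eta_l\hat m_lA]+\hat E_l[\hat\eta_l\hat w_l(Y-\hat m_l)A]\big\}.
$$
Here $\hat E_0$ uses the whole target sample. Cross-fitting does not affect the argument below.

Take the baseline with $d=1$, exact $\hat m_l$ and $\hat w_l$, and
$$
\hat r_l=g_l+a_r\psi_l\sigma,\qquad a_r=c_*\Delta^r .
$$
Assumption 3 holds with $\Delta^m=0$ and $\Delta^w=\Delta^r$. Since $\kappa=0$ and $\lambda_{\min}(\Gamma)\ge\lambda_0$, Theorem 1 gives the claim about R-DORM.

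We have $L^{-1}\sum_l\hat r_l=1$, so $h^\circ=\hat r$ and $E_0h^\circ=E_0h$. The penalty adds only $O(N_0^{-1/2})|\delta|$ to (10). Hence $\rho_l^\dagger=L^{-1}+O_{\sf P}(n^{-1/2})$, and $\hat\eta_l=\hat r_l/L+O_{\sf P}(n^{-1/2})$ uniformly in $x$.

All variables are bounded, and $Y-\hat m_l$ is conditionally centered in source $l$. The estimated source coefficients are therefore $b_l+O_{\sf P}(n^{-1/2})$. By (17), the estimated mixture coefficient is
$$
L^{-1}\sum_lE_\nu[\hat r_lm_l^0A]+O_{\sf P}(n^{-1/2})=(1+2a_r/L)e_1+O_{\sf P}(n^{-1/2}).
$$
Apply Lemma 3 around the configuration of Lemma 4 with $d=1$ and $\theta_0=\theta=2a_r/L$. Uniformly in $s$, the original estimator is within $O_{\sf P}(n^{-1/2})$ of the DORM coefficient of that configuration. By part 3 of Lemma 4, this coefficient is at distance at least $\sqrt2\,a_r/L$ from the true value $e_1$. ∎
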